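# Universal Risk Relationships under Distribution Shifts for Nonlinear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers as different as nearest neighbors, random forests and deep networks often fall on a single curve when out-of-distribution error is plotted against in-distribution error. Existing derivations of such curves cover linear and random feature models. In this paper, we treat nonlinear models and nonlinear tasks, for inputs that have a density with respect to a high-dimensional Gaussian. For a class of models that includes convolutional networks, tree ensembles and wide networks without dominant neurons, we characterize the shifts under which in-distribution error determines out-of-distribution error at every threshold: task and shift must be governed by one common score. When the data depend on such a score alone, we prove a relation for *every* measurable classifier. Up to an arbitrarily small error, its distance from the curve is at most a constant times the in-distribution accuracy it gains from a black-box post-processing step of dimension-free cost. The known probit and secant laws are instances of the curve. Our main tool is a central limit theorem for test-time augmentation.

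## 1 Introduction

A model is usually selected by its error on held-out data from the training distribution, and then deployed on other data. This practice is sound if in-distribution error determines out-of-distribution error. Experiments show that it often does, for a surprisingly diverse range of models:

- Recht et al. (2019) and Miller et al. (2021) found that the two accuracies are almost exactly linearly related on the probit scale. Nearest neighbors, kernel machines, random forests and deep networks share the *same* line.
- Taori et al. (2020) call the height of a model above this line its effective robustness, and found few interventions that produce any. Andreassen et al. (2021) observed that it appears during fine-tuning and disappears as in-distribution accuracy converges.
- The line fails for some shifts, for example between hospitals (Miller et al., 2021) or when a spurious correlation is reversed (Salaudeen et al., 2025).

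LeJeune, Liu and Heckel (2022) derived an exact monotonic relation for ridge-regularized linear models on Gaussian features, and noted that their results concern a fixed feature space. This leaves open why models with different features share one curve, which shifts have such a curve, and what it takes for a model to leave it. In this paper, we address these three questions.

First, we introduce *diffuse* scores, in which no single nonlinear interaction dominates. Convolutional networks of any fixed depth with global pooling are diffuse for all bounded weights. So are suitable tree ensembles and wide networks.

We then consider labels that depend on a linear score. We prove a finite-dimensional bound, with polynomial rates, that holds for every classifier.

Next, we allow the labels to depend on any diffuse score, such as a deep network. Our main result (Theorem 5) states that all diffuse models lie on one explicit curve, and that every classifier satisfies
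$$
\text{distance from the curve}\;\le\;C\cdot(\text{in-distribution gain from post-processing})+\epsilon .
$$
The post-processing uses only the predicted labels of the classifier and in-distribution data. Its numbers of queries and samples do not depend on the dimension. Conversely, we show that a relation for all diffuse models *forces* the existence of a single underlying score (Theorem 7).

Finally, we extend the relations to randomly oriented covariance shifts and to regression.

### 1.1 Prior Theoretical Work on Risk Relations

Recht et al. (2019) obtain a probit line by postulating Gaussian example difficulties and a probit response for each model. Miller et al. (2021) prove a probit line for linear classifiers on a Gaussian mixture. Baek et al. (2025) and Salaudeen et al. (2025) also analyze linear classifiers, and Tripuraneni et al. (2021) and Lee et al. (2023) analyze random feature regression. Mania and Sra (2020) allow general classifiers, but assume that their error sets are nearly nested. To our knowledge, no earlier result derives a common curve across nonlinear architectures without assuming such a similarity, or relates the distance from the curve to in-distribution suboptimality.

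Our techniques have several precursors. For polynomials, diffuseness is the eigenregularity of De and Servedio (2014). Lemma 11 is a variant of results of Nualart and Peccati (2005) and Nourdin and Rosiński (2014). Lemma 13 is a weak form of the decompositions of De and Servedio (2014), Herry et al. (2024) and Jones (2026). Those decompositions start from a given polynomial, whereas our Theorem 4 describes what black-box queries to an arbitrary function reveal about a second, unknown one.

The proof of Theorem 4 uses the energy increment method of Frieze and Kannan (1999). Marcussen et al. (2025) use a related regularity argument for testing product distributions. Proposition 2 is in the spirit of second-order Poincaré inequalities (Chatterjee, 2009) and Gaussian equivalence (Goldt et al., 2022).

## 2 Nonlinear Models and Motivation for Diffuse Scores

Throughout, $x,\xi\sim\mathcal N(0,I_d)$ and $G,G'\sim\mathcal N(0,1)$ are independent, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\operatorname{sgn}0=1$. The symbols $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Gaussian law unless indicated otherwise, and $|\cdot|$ is the Euclidean norm. We write $F^{[k]}$ for the degree-$k$ Hermite component of $F$. Functions depend on $d$, and limits are taken as $d\to\infty$, possibly along a subsequence.

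**Definition 1.** The *interaction* of $F\in L^2$ is
$$
\iota(F)=\sup\Big\{\mathbb E\Big[F\Big(\tfrac{x+\xi}{\sqrt2}\Big)a(x)b(\xi)\Big]:\ \mathbb Ea=\mathbb Eb=0,\ \|a\|,\|b\|\le1\Big\}.
$$
A sequence $F$ that is bounded in $L^2$ is

- *stable* if $\lim_{D\to\infty}\limsup_d\|F^{[>D]}\|=0$;
- *sensitive* if $\|F^{[k]}\|\to0$ for every $k\ge0$;
- *diffuse* if it is centered and stable, and $\iota(F)\to0$.

A diffuse score is *standardized* if $\|F\|=1$.

The interaction is a seminorm with $\iota(F)\le\|F\|$, so diffuse scores form a linear space. It vanishes for linear functions. For a quadratic form it is proportional to the operator norm. Diffuse scores can thus be far from linear.

**Proposition 2 (Examples).** *The following scores are diffuse after centering.*

*(a) Local models. $F=\sum_ew_eg_e$, where $|w|$ is bounded and $\|w\|_\infty\to0$. Each $g_e$ is either 1-Lipschitz or a decision tree of bounded depth with values in $[-1,1]$, and it shares input coordinates with a bounded number of the others.*

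*(b) Fully connected networks. $F=w\cdot z_L$, where $z_0=x$, $h_l=W_lz_{l-1}+b_l$ and $z_l=\sigma(h_l)$. The depth is fixed, $|w|$ and $\|W_l\|_{\rm op}$ are bounded, and the backpropagated signals*
$$
\delta_L=w,\qquad \delta_{l-1}=W_l^\top(\sigma'(h_l)\odot\delta_l)
$$
*satisfy $\|\delta_l\|_\infty\to0$ in probability for $l\ge1$. Either $|\sigma'|\le1$ and $\sigma'$ is Lipschitz, or $\sigma$ is the ReLU and, for $l\ge1$,*
$$
\lim_{\epsilon\to0}\limsup_d\ \mathbb E\sum_j\delta_{l,j}^2\mathbf 1\{0<h_{l,j}\le\epsilon\}=0 .
$$
*These conditions hold almost surely for ReLU networks of width $d$ with zero biases and i.i.d. $\mathcal N(0,2/d)$ weights.*

The conditions concern the final model, however it was trained. Up to a rescaling that does not affect predictions, part (a) covers every convolutional network with a fixed architecture, bounded filters and global average pooling, on growing images. For one hidden layer, the condition on $\delta_l$ in part (b) is just $\|w\|_\infty\to0$, and the ReLU condition holds if the rows of $W_1$ have norms bounded below.

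## 3 Risk Relations for Linear Teachers in Finite Dimensions

Let $P$ and $Q$ be the training and test distributions of $(x,y)\in\mathbb R^d\times\{\pm1\}$. The *signed density* $m_P$ is defined by $\mathbb E_P[y\,g(x)]=\mathbb E[m_Pg]$ for all bounded $g$. The risk of a classifier $f:\mathbb R^d\to\{\pm1\}$ is
$$
\mathcal R_P(f)=P(f(x)\ne y)=\tfrac12-\tfrac12\mathbb E[m_Pf],
$$
and likewise for $Q$. We consider signed densities $m_P=p(S)$ and $m_Q=q(S)$ that depend on a *teacher score* $S$. The *profiles* $p$ and $q$ are odd, almost everywhere continuous and $\varphi$-integrable, with $p>0$ and $q\ge0$ on $(0,\infty)$.

For $\rho\in[-1,1]$ and $\bar\rho=\sqrt{1-\rho^2}$, define
$$
r_p(\rho)=\tfrac12-\tfrac12\mathbb E[p(G)\operatorname{sgn}(\rho G+\bar\rho G')]
=\tfrac12-\int_0^\infty p(s)\big(2\Phi(\rho s/\bar\rho)-1\big)\varphi(s)\,ds .
\tag{1}
$$
This function is continuous and strictly decreasing. The *risk curve* and the distance of $f$ from it are
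$$
u=r_q\circ r_p^{-1},\qquad \Delta(f)=\big|\mathcal R_Q(f)-u(\mathcal R_P(f))\big|,
$$
where $u$ is extended by constants beyond the range of $r_p$. By (1), $u$ is continuous and nondecreasing. It is $C$-Lipschitz if
$$
q\le Cp\quad\text{on }(0,\infty). \tag{2}
$$

**Example 1: weaker signal.** The classes are balanced, with densities proportional to $e^{y\theta S}$ relative to the Gaussian, so $p(s)=e^{-\theta^2/2}\sinh(\theta s)$. The shift replaces $\theta>0$ by $\alpha\theta$ with $\alpha>0$. Then $r_p(\rho)=\Phi(-\theta\rho)$, and the curve is the probit line
$$
\Phi^{-1}(\mathcal R_Q)=\alpha\,\Phi^{-1}(\mathcal R_P).
$$
Condition (2) holds if $\alpha\le1$.

**Example 2: smaller margins and label noise.** Under $P$, the input is standard Gaussian and $y=\operatorname{sgn}S$. Under $Q$, inputs are reweighted so that $S$ is normal with variance $\gamma/\kappa$, and $y=\operatorname{sgn}\big(S+\sqrt{(\mu-1)\gamma/\kappa}\,G\big)$. Centered Gaussians with correlation $c$ differ in sign with probability $\arccos(c)/\pi$, so the curve is
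$$
\sec^2(\pi\mathcal R_Q)=\tfrac{\kappa\mu}{\gamma}\big(\sec^2(\pi\mathcal R_P)-1\big)+\mu .
$$
This is the law of LeJeune et al. (2022). If $\kappa\ge\gamma$, condition (2) holds with $C=\sqrt{\kappa/\gamma}$.

More generally, (2) holds for any shift that keeps an example with a probability depending on its difficulty $|S|$.

For $p\in L^2(\varphi)$ with normalized Hermite coefficients $p_j$, let $\epsilon_k(p)^2=\sum_j\min(1,j/k)\,p_j^2$. This gives $\epsilon_k=O(k^{-1/2})$ in Example 1, and $\epsilon_k=O(k^{-1/4})$ in Example 2 with $\kappa\ge\gamma$.

**Theorem 3 (Linear teachers).** *For every classifier $f$ and every $k\le d$, there is a $k$-dimensional subspace $V$, depending only on $f$, with the following property. If $S=\beta\cdot x$ with $|\beta|=1$, and $p,q\in L^2(\varphi)$ satisfy (2), then*
$$
\Delta(f)\le C\Big(\mathcal R_P(f)-\min_{v\in V}\mathcal R_P(\operatorname{sgn}(v\cdot x))\Big)+2C\epsilon_k(p)+\epsilon_k(q).
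$$

A classifier that is off the curve is therefore beaten in distribution by a linear classifier on a few of its own directions, which can be fitted to accuracy $\epsilon$ from $O(k/\epsilon^2)$ samples. The subspace comes from a gradient covariance matrix, as in De, Mossel and Neeman (2021). For a nonlinear teacher, no low-dimensional subspace need carry any signal, and a different argument is required.

## 4 Asymptotic Monotonic Relations for Nonlinear Models

### 4.1 Nonlinear Teacher Framework

**Assumption A (Setup).**

(A1) **Teacher.** $S$ is a standardized diffuse score.

(A2) **Task and shift.** For fixed profiles $p$ and $q$, we have $\mathbb E|m_P-p(S)|\to0$ and $\mathbb E|m_Q-q(S)|\to0$. The sequences $p(S)$ and $q(S)$ are uniformly integrable.

Uniform integrability is automatic for bounded profiles, and it holds in Example 1 if $S$ has a bounded Lipschitz constant. The Gaussian reference measure is a choice of coordinates. If the observed input is an invertible function of $x$, for example a Gaussian vector with any nonsingular covariance, the results apply in the coordinates $x$.

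### 4.2 Post-Processing with Test-Time Augmentation

Let $f$ be any measurable map on $\mathbb R^d$, and let $M$ be a positive integer. Draw independent standard Gaussian vectors $\xi_{t,i}$ for $t\ge1$ and $i\le M$. Define $Z_0=f$ and
$$
Z_t(x)=\Big(Z_{t-1}(x),\ \Big(Z_{t-1}\big(\tfrac{x+\xi_{t,i}}{\sqrt2}\big),\,Z_{t-1}\big(\tfrac{x-\xi_{t,i}}{\sqrt2}\big)\Big)_{i\le M}\Big).
$$
Draw $\tau$ uniformly from $\{1,\dots,M\}$ and put $Z=Z_\tau$. We call $\tau$ together with $(\xi_{t,i})_{t\le\tau}$ the *design*. It is drawn once and then fixed. Thus $Z(x)$ lists the outputs of $f$ at no more than $N=(2M+1)^M$ points, namely $x$ and noisy copies of it.

**Theorem 4 (Central limit theorem for augmentation).** *Let $S$ be standardized and diffuse, let $f$ be an arbitrary sequence of measurable maps, and let $M\to\infty$ at any rate. There is a set of good designs, of probability at least $1-M^{-1/4}$, such that the following holds along every sequence of good designs, with $T=\mathbb E[S\mid Z]$ and $R=S-T$.*

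*(a) The score $T$ is diffuse, and in particular asymptotically normal.*

*(b) The residual is asymptotically normal and independent of $Z$: for every bounded Lipschitz $\psi$,*
$$
\sup_{|\phi|\le1}\big|\mathbb E[\psi(R)\phi(Z)]-\mathbb E\psi(\|R\|G)\,\mathbb E\phi(Z)\big|\to0 .
$$

After augmentation, every model is thus equivalent to an observation of the teacher in Gaussian noise. The model affects the limiting law of $(S,T)$ only through the number $\|T\|$. Without augmentation this is false, since $\mathbb E[S\mid f]$ takes only two values for a classifier.

For a classifier $f$, we define the post-processed classifier $f_M$ as follows. Draw a design and $n=M2^N$ fresh samples from $P$. On input $x$, predict the majority label among the samples with the same value of $Z$. Let
$$
\operatorname{gain}_M(f)=\mathcal R_P(f)-\mathbb E\,\mathcal R_P(f_M),
$$
where the expectation is over the design and the samples. The procedure does not know $S$ or $Q$. It always satisfies $\operatorname{gain}_M(f)\ge-M^{-1/2}$; see (8).

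### 4.3 Main Result

**Theorem 5 (Universal risk relation).** *Under Assumption A, the following hold.*

*(a) Diffuse models. For every standardized diffuse score $F$,*
$$
\mathcal R_Q(\operatorname{sgn}F)-u\big(\mathcal R_P(\operatorname{sgn}F)\big)\to0 .
$$

*(b) Arbitrary classifiers. Assume (2). For every $\epsilon>0$ there are $M$ and $d_0$ such that, for all $d\ge d_0$ and every measurable $f:\mathbb R^d\to\{\pm1\}$,*
$$
\big|\mathcal R_Q(f)-u(\mathcal R_P(f))\big|\le C\operatorname{gain}_M(f)+\epsilon
\qquad\text{and}\qquad\mathbb E\,\Delta(f_M)\le\epsilon .
$$

*(c) Unimprovable classifiers. If $\limsup_d\operatorname{gain}_M(f)\le0$ for every $M$, and $\limsup_d\mathcal R_P(f)<1/2$, then $\Pr(f\ne\operatorname{sgn}F)\to0$ for some standardized diffuse $F$.*

*The constants in (b) can be chosen uniformly over any family of problems in which every sequence satisfies Assumption A with the same profiles.*

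Part (a) places the models of Proposition 2 on one curve, whatever their training data, loss or optimizer. It requires only that the score be centered and that its variance not vanish. The models need not have similar error sets.

Part (b) assumes nothing about the model. It shows that effective robustness, positive or negative, certifies unused in-distribution accuracy. This is consistent with the observation of Andreassen et al. (2021).

The gain can be zero for models that are far from Bayes optimal. For instance, the best classifier based on any subset of the coordinates has no positive gain, because its augmentations use the same coordinates.

The constant $C$ cannot be improved. In Example 2 with $\mu=1$ and $\kappa>\gamma$, flip $\operatorname{sgn}S$ on the fraction $\eta$ of inputs with the largest $|S|$. Let $d\to\infty$ and then $\eta\to0$. Then $\mathcal R_P=\eta$, $\mathcal R_Q=o(\eta)$ and $u(\eta)\sim C\eta$, while the gain is at most $\eta$.

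Since the cost of post-processing is dimension-free, models that use their resources efficiently must be on the curve.

**Corollary 6 (Efficient learners).** *In the setting of Theorem 5(b), draw the problem from any prior on a family as in the theorem. Let $\mathcal L_1\subseteq\mathcal L_2\subseteq\cdots$ be classes of randomized procedures that output classifiers, such that post-processing maps $\mathcal L_j$ into $\mathcal L_{j+j_0}$. For all but at most $j_0/\epsilon$ indices $j$, every procedure in $\mathcal L_j$ whose expected in-distribution risk is within $\epsilon$ of the best in $\mathcal L_j$ satisfies $\mathbb E\Delta\le(2C+1)\epsilon$.*

Two examples are all learning algorithms that use $j$ samples ($j_0=n$), and all networks with at most $2^j$ ReLU or threshold units ($j_0=N+2$). In both, the number of exceptions does not grow with $d$. Data-limited and capacity-limited models therefore follow the same curve.

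### 4.4 Settings without Monotonic Relations

We now drop Assumption A and show that a common score is necessary. To avoid repeatedly extracting subsequences, all limits in the next theorem, including those in Definition 1, are taken along a fixed free ultrafilter. For $q\in L^2(\varphi)$, we define $q(S)$ by approximating $q$ with bounded Lipschitz functions.

**Theorem 7 (Necessary and sufficient condition).** *Let $P$ and $Q$ be arbitrary, with signed densities bounded in $L^2$. Suppose that $\lim\mathbb E_Q[yF]\neq0$ for some diffuse $F$. The following are equivalent.*

*(i) In-distribution error determines out-of-distribution error at every threshold. That is, for standardized diffuse $F$ and $F'$ with $\lim\mathcal R_P(\operatorname{sgn}F)=\lim\mathcal R_P(\operatorname{sgn}F')$,*
$$
\lim\mathcal R_Q(\operatorname{sgn}(F-c))=\lim\mathcal R_Q(\operatorname{sgn}(F'-c))\quad\text{for all }c\in\mathbb R .
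$$

*(ii) There are a standardized diffuse $S$, a function $q\in L^2(\varphi)$, and a continuous strictly decreasing function $r$, such that $m_Q-q(S)$ is sensitive and*
$$
\lim\mathcal R_P(\operatorname{sgn}F)=r\big(\lim\langle S,F\rangle\big)\quad\text{for all standardized diffuse }F.
$$

*If (i) holds, and also holds with $P$ in place of $Q$, then $m_P-p(S)$ is sensitive for the same $S$ and some $p\in L^2(\varphi)$.*

Here the teacher is part of the conclusion. The single-score structure of Assumption A is thus forced, up to sensitive terms, which diffuse models cannot detect. The sign conditions on the profiles are what make the relation monotonic.

For example, (i) fails if the class means move from $\pm\beta$ to $\pm\beta'$ for unit vectors at a fixed angle in $(0,\pi)$. This is what happens when a spurious feature changes its correlation with the label.

## 5 Relations under Covariance Shifts and in Regression

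**Covariance shifts.** A change of covariance in many directions makes $Q$ asymptotically singular to $P$. An arbitrary classifier can then behave on $Q$ in any way. Our bounds persist if the classifier is scale invariant, as ReLU networks without biases are, and if the shift is not aligned with it.

Let $S=\beta\cdot x$ with $|\beta|=1$, and write
$$
x_\perp=x-S\beta,\qquad s=\sqrt d\,S/|x_\perp|,\qquad\omega=x_\perp/|x_\perp| .
$$

**Proposition 8.** *Let $Q_0$ be a distribution of $(x,y)$ under which $\mathbb E_{Q_0}[y\mathbf 1\{s\in\cdot\}]$ converges in total variation to $q(s)\varphi(s)\,ds$, and $\omega\cdot\omega'\to0$ in probability for independent copies. Let $Q$ be the image of $Q_0$ under a uniformly random orthogonal map that fixes $\beta$. For every sequence of scale-invariant classifiers chosen independently of this map,*
$$
\mathcal R_Q(f)-\big(\tfrac12-\tfrac12\mathbb E[q(S)f]\big)\to0\quad\text{in probability.}
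$$

The bounds on $\Delta(f)$ in Theorems 3 and 5 therefore hold for such shifts, up to a term that vanishes in probability.

One instance is $x=y(\alpha\theta\beta+v)+\sigma\xi$ with bounded $v\perp\beta$. This is a shift of the type studied by Miller et al. (2021), and it gives the probit line with slope $\alpha/\sigma$.

Another is $x\sim\mathcal N(0,\Sigma_Q)$, where the spectrum stays in a compact subset of $(0,\infty)$, $\beta^\top\Sigma_Q\beta\to\gamma$ and $\operatorname{tr}\Sigma_Q/d\to\kappa$. Let $y=\operatorname{sgn}(S+\sqrt{\gamma(\mu-1)}\,G)$, where the noise represents features unseen in training. This gives the secant law of Example 2, now for nonlinear classifiers.

**Regression.** Theorem 4 does not refer to a loss, and it also yields a law for squared error.

**Proposition 9.** *Let $y=S(x)$, with $S$ standardized and diffuse, and let $\mathcal R$ denote squared error. Let the input be standard Gaussian under $P$, and let $Q$ have relative density proportional to $w(S)$, where $w\ge0$ is bounded and continuous with $\mathbb Ew(G)=1$. Let $f$ be real-valued and let $T$ be as in Theorem 4. If $\mathcal R_P(f)-\mathcal R_P(T)\to0$, then*
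$$
\mathcal R_Q(f)=\mathcal R_P(f)+(v-1)\mathcal R_P(f)^2+o(1),\qquad v=\mathbb E[G^2w(G)].
$$

This relation is monotonic on $[0,1]$ exactly when $v\ge1/2$.

## 6 Conclusion

In this paper, we characterized the shifts under which diffuse models share a risk relation. We also showed that, when task and shift act through one score, an arbitrary classifier can leave the curve only by giving up in-distribution accuracy that a dimension-free procedure recovers. The curves known for linear models thus extend far beyond linearity and ridge regularization.

Several questions remain. For nonlinear teachers, we give no explicit bound on $M$, and the post-processing is far too large to be practical. We have not shown that gradient descent preserves the conditions of Proposition 2(b) in deep fully connected networks, although Theorem 5(b) applies to them regardless. Our classification results are also limited to two classes.

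## Appendix A  Properties of Diffuse Scores

We use the following standard facts (Nourdin and Peccati, 2012, Chapter 2).

- We have $F^{[k]}=I_k(\widehat F_k)$ for a symmetric $k$-tensor $\widehat F_k$, and $\|F^{[k]}\|^2=k!\,|\widehat F_k|^2$. For polynomials, $\mathbb E\nabla^kF=k!\,\widehat F_k$. The map $I_k$ symmetrizes its argument.
- We have $\mathbb E[\nabla F^{[k]}\cdot\nabla H]=k\,\mathbb E[F^{[k]}H]$ for $H$ polynomial or Lipschitz.
- On polynomials of bounded degree, all $L^s$ norms with $2\le s<\infty$ are equivalent, uniformly in $d$ (hypercontractivity).
- The top-degree component of $I_k(A)I_m(B)$ is $I_{k+m}(A\otimes B)$. For symmetric $A$ and $B$, with $\otimes_j$ denoting contraction of $j$ indices, there are dimension-free constants such that
$$
\nabla I_k(A)\cdot\nabla I_m(B)=\sum_{j=1}^{\min(k,m)}c_{kmj}\,I_{k+m-2j}(A\otimes_jB). \tag{3}
$$

If $x_\lambda$ is a $\lambda$-correlated copy of $x$, then $\mathbb E(F(x)-F(x_\lambda))^2=2\sum_k(1-\lambda^k)\|F^{[k]}\|^2$. A bounded sequence is therefore stable exactly when the limit superior of this quantity tends to zero as $\lambda\to1$. In particular, Lipschitz functions of stable sequences are stable.

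Write $x^\pm=(x\pm\xi)/\sqrt2$. These are independent standard Gaussian vectors. Define
$$
(K_Fb)(x)=\mathbb E_\xi[F(x^+)b(\xi)].
$$
The operator $K_F$ is self-adjoint with Hilbert–Schmidt norm $\|F\|$, and $\iota(F)$ is the norm of its compression to centered functions. Integrating by parts $i$ times in $x$ and $j$ times in $\xi$ gives
$$
\langle I_i(A),K_FI_j(B)\rangle=2^{-(i+j)/2}(i+j)!\;\widehat F_{i+j}\cdot(A\otimes B). \tag{4}
$$

For a symmetric $k$-tensor $A$, let $|A|_\flat$ be the largest operator norm among its $d^j\times d^{k-j}$ flattenings with $1\le j<k$. Set $|A|_\flat=0$ if $k=1$. Then
$$
|A\otimes_jB|\le|A|_\flat|B|\qquad(1\le j<k). \tag{5}
$$

**Lemma 10.** *A centered stable sequence $F$ is diffuse if and only if $|\widehat F_k|_\flat\to0$ for every $k\ge1$.*

*Proof.* Necessity follows from (4). Conversely, (4) shows that $\iota(F^{[k]})\le c_k|\widehat F_k|_\flat$. Hence $\iota(F)\le\sum_{k\le D}c_k|\widehat F_k|_\flat+\|F^{[>D]}\|$ for every $D$. ∎

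**Lemma 11.** *Let $R$ be diffuse. Let $|\phi|\le1$ satisfy $\|K_\phi R^{[k]}\|\to0$ for every $k\ge1$. Then, for every bounded Lipschitz $\psi$,*
$$
\mathbb E[\psi(R)\phi]-\mathbb E\psi(\|R\|G)\,\mathbb E\phi\to0 .
$$
*In particular, finitely many diffuse scores with convergent covariances are asymptotically jointly normal.*

*Proof.* By stability and Lemma 10, we may assume that $R$ has a fixed degree $D$. Passing to a subsequence, let $\|R\|\to\sigma$. For polynomials $H$, define
$$
\Gamma(H)=\sum_{k=1}^D\tfrac1k\nabla R^{[k]}\cdot\nabla H .
$$
Then $\mathbb E[RH]=\mathbb E\Gamma(H)$, and $\Gamma$ obeys the product rule.

Expand $\Gamma(R)$ by (3). Every nonconstant term involves $\widehat R_k\otimes_j\widehat R_m$ with $j<k$ or $j<m$, and tends to zero by (5). Since $\mathbb E\Gamma(R)=\|R\|^2$, we get $\Gamma(R)\to\sigma^2$ in $L^2$.

Next expand $\Gamma(\phi^{[m]})$. The terms with $j<k$ tend to zero by (5). For $j=k$, put $B=\widehat R_k\otimes_k\widehat\phi_m$. By (4),
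$$
2^{-m/2}m!\,|B|^2=\langle K_\phi R^{[k]},I_{m-k}(B)\rangle=o(1)\,|B| .
$$
Thus $\Gamma(\phi^{[m]})\to0$ in $L^2$ for every $m$.

Fix $\ell\ge0$ and let $\phi'=\phi^{[\le(\ell+1)D]}$. By hypercontractivity,
$$
\mathbb E[R^{\ell+1}\phi]=\mathbb E\Gamma(R^\ell\phi')
=\ell\,\mathbb E[R^{\ell-1}\phi'\,\Gamma(R)]+\mathbb E[R^\ell\,\Gamma(\phi')]
=\ell\sigma^2\,\mathbb E[R^{\ell-1}\phi]+o(1).
$$
The same recursion holds for $\phi=1$, which satisfies the hypothesis trivially. So the moments of $R$ converge to those of $\sigma G$, both under the Gaussian law and under the law with relative density proportional to $2+\phi$. Convergence in distribution follows under both laws, and subtracting proves the claim. The last statement follows by taking $\phi=1$ and linear combinations. ∎

### Proof of Proposition 2

**(a)** Center each $g_e$, so that $\|g_e\|\le1$. The $g_e$ are uniformly stable. For Lipschitz functions this is immediate. For trees, each split separates $x$ from $x_\lambda$ with probability at most $\arccos(\lambda)/\pi$.

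Greedy coloring divides the terms into boundedly many classes, each consisting of functions of disjoint sets of coordinates. It suffices to treat one class. There, $\|F^{[>D]}\|^2=\sum_ew_e^2\|g_e^{[>D]}\|^2$, which gives stability. The compression of $K_{g_e}$ is supported on the centered functions of the coordinates of $g_e$. These spaces are mutually orthogonal, so $\iota(F)\le\|w\|_\infty$.

**(b)** The network has a bounded Lipschitz constant, so it is bounded in $L^2$ and stable after centering. We first show that, for every Lipschitz vector field $V$,
$$
\iota(F)\le\|\nabla F-V\|+\operatorname{Lip}(V). \tag{6}
$$
Let $a$ and $b$ be centered with norm at most one, and put $v=\sum_k\nabla a^{[k]}/k$, so that $\|v\|\le1$. Integration by parts in $x$ gives
$$
\langle a,K_Fb\rangle=2^{-1/2}\,\mathbb E[v(x)\cdot\nabla F(x^+)\,b(\xi)].
$$
Since $x$ and $\xi$ are independent, replacing $\nabla F$ by $V$ costs at most $\|\nabla F-V\|$. For fixed $x$, the Poincaré inequality bounds the covariance of $v(x)\cdot V(x^+)$ with $b(\xi)$ by $|v(x)|\operatorname{Lip}(V)$. This proves (6).

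We have $\nabla F=\delta_0$ almost everywhere. For the ReLU we set $\sigma'(0)=0$ and use that the gradient of a Lipschitz function vanishes almost everywhere on its zero set. Let $\chi=\sigma'$ in the smooth case, and $\chi(h)=\min(1,h_+/\epsilon)$ for the ReLU. Let $[\cdot]_\eta$ clip each entry to $[-\eta,\eta]$, and define
$$
V_L=w,\qquad V_{l-1}=W_l^\top\big(\chi(h_l)\odot[V_l]_\eta\big).
$$
If $B$ bounds the operator norms, then
$$
\operatorname{Lip}(V_{l-1})\le B\big(\operatorname{Lip}(V_l)+\eta B^l\operatorname{Lip}(\chi)\big),
$$
$$
\|V_{l-1}-\delta_{l-1}\|\le B\big(\|V_l-\delta_l\|+\|[\delta_l]_\eta-\delta_l\|+\|(\chi-\sigma')(h_l)\odot\delta_l\|\big).
$$
The clipping term tends to zero, because $|\delta_l|$ is bounded and $\|\delta_l\|_\infty\to0$ in probability. The last term is zero in the smooth case and is controlled by the hypothesis for the ReLU. Apply (6) with $V=V_0$, and let $d\to\infty$, then $\eta\to0$, then $\epsilon\to0$. This gives $\iota(F)\to0$.

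It remains to consider Gaussian weights. For fixed $\epsilon$, the following bounds hold with probability $1-O(d^{-4})$ over $x$ and the weights, by standard Gaussian and binomial tail estimates. The operator norms and $|w|$ are bounded. Given $z_{l-1}$, the entries of $h_l$ are i.i.d. $\mathcal N(0,2|z_{l-1}|^2/d)$. Inductively, $|z_l|^2/d=1+o(1)$, $\|z_l\|_\infty=O(\sqrt{\log d})$, and at most $\epsilon d$ entries of $h_l$ lie in $(0,\epsilon]$.

For $l<L$, the bounded vector $g=\sigma'(h_{l+1})\odot\delta_{l+1}$ depends on $W_{l+1}$ only through $W_{l+1}z_l$. Gaussian conditioning therefore gives
$$
\delta_l=\widetilde W^\top g+c\,z_l/|z_l|,
$$
where $c$ is bounded and $\widetilde W$ is a copy of $W_{l+1}$ independent of $(g,h_l)$. The first term has conditionally i.i.d. normal entries of variance $O(1/d)$, as does $\delta_L$. Hence $\|\delta_l\|_\infty=O(\sqrt{\log d/d})$, and the sum in the ReLU condition is $O(\epsilon)$. By Markov's inequality and the Borel–Cantelli lemma, for almost all weights these bounds eventually hold outside a set of inputs of probability $1/d$. ∎

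## Appendix B  Proof of Theorem 3

We begin with an exact calculation that is also used for Theorem 5.

**Lemma 12.** *Let $\rho\in[0,1]$ and $T\sim\mathcal N(0,\rho^2)$, and let $h$ be a random variable in $[-1,1]$. Let $R\sim\mathcal N(0,\bar\rho^2)$ be independent of $(T,h)$. Put $L_p=\frac12-\frac12\mathbb E[h\,p(T+R)]$ and $\bar p(t)=\mathbb E\,p(t+R)$. Then*
$$
L_p-r_p(\rho)=\tfrac12\mathbb E\big[|\bar p(T)|\,(1-h\operatorname{sgn}T)\big]. \tag{7}
$$
*If (2) holds, then $|L_q-u(L_p)|\le C(L_p-r_p(\rho))$.*

*Proof.* If $\bar\rho=0$, then $\bar p=p$. Otherwise, with $\varphi_R$ the density of $R$,
$$
\bar p(t)=\int_0^\infty p(s)\big(\varphi_R(s-t)-\varphi_R(s+t)\big)\,ds .
$$
So $\bar p$ and $\bar q$ are odd, with $\bar p>0$ and $\bar q\ge0$ on $(0,\infty)$. Under (2), also $\bar q\le C\bar p$ there. We have $r_p(\rho)=\frac12-\frac12\mathbb E|\bar p(T)|$ and $L_p=\frac12-\frac12\mathbb E[h\bar p(T)]$, which gives (7).

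Let $e=L_p-r_p(\rho)\ge0$. By (7) and its analogue for $q$, the number $L_q-r_q(\rho)$ lies in $[0,Ce]$. Since $u$ is nondecreasing and $C$-Lipschitz, so does $u(L_p)-r_q(\rho)$. The two numbers differ by at most $Ce$. ∎

*Proof of Theorem 3.* The positive semidefinite matrix
$$
A=\sum_{j\ge1}\tfrac1j\,\mathbb E\big[\nabla f^{[j]}\,\nabla f^{[j]\top}\big]
$$
has trace at most one. Let $V$ be spanned by its top $k$ eigenvectors. Write $\beta=\beta_V+\bar\rho v$, with $\beta_V\in V$, $\rho=|\beta_V|$ and a unit vector $v\perp V$. Then $v^\top Av\le1/k$.

Let $h$ be the Gaussian average of $f$ over the coordinate $v\cdot x$, and let $g=f-h$. (If $\beta\in V$, take $h=f$.) The Poincaré inequality in direction $v$ gives $\|g^{[j]}\|^2\le\mathbb E(v\cdot\nabla f^{[j]})^2$. Together with $\|g\|\le1$, this yields
$$
\sum_{j\ge1}\max(1,k/j)\,\|g^{[j]}\|^2\le2 .
$$
By Cauchy–Schwarz, $\frac12|\langle p(S),g\rangle|\le\epsilon_k(p)$, and likewise for $q$.

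Lemma 12 applies to $T=\beta_V\cdot x$, $R=S-T$ and $h$. We have just shown that $|\mathcal R_P(f)-L_p|\le\epsilon_k(p)$ and $|\mathcal R_Q(f)-L_q|\le\epsilon_k(q)$. Since $r_p(\rho)=\mathcal R_P(\operatorname{sgn}T)$ and $u$ is $C$-Lipschitz, the theorem follows. ∎

## Appendix C  Proof of Theorem 4

The proof has four steps. We stop at a level where further augmentation reveals almost nothing, and identify the operations that further augmentation can carry out. We then use these operations to prove diffuseness and independence.

### Step 1: Good Designs

For fixed noise vectors, let $H_t\subseteq L^2$ consist of the functions of $Z_t$, and let $\Pi_t$ be the orthogonal projection onto $H_t$. These spaces increase with $t$, and $T=\Pi_\tau S$. With $J=\lfloor\sqrt M\rfloor$, telescoping gives
$$
\mathbb E\|\Pi_{\tau+J}S-\Pi_\tau S\|^2=\frac1M\sum_{t=1}^M\mathbb E\big(\|\Pi_{t+J}S\|^2-\|\Pi_tS\|^2\big)\le\frac JM\le M^{-1/2}.
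$$
Call a design good if the conditional expectation of $\|\Pi_{\tau+J}S-\Pi_\tau S\|^2$ given the design is at most $M^{-1/4}$. Markov's inequality gives the stated probability.

From now on, fix a sequence of good designs. Only the noise vectors beyond level $\tau$ remain random.

### Step 2: Reachable Functions

Call a deterministic sequence $g$, bounded in $L^2$, *reachable* if $\operatorname{dist}(g,H_{\tau+j})\to0$ in probability for some fixed $j$. Reachable sequences form a linear space that contains $T$ and all bounded sequences of constants. Define
$$
(a*b)(x)=\mathbb E_\xi[a(x^+)b(x^-)].
$$
Since $x^+$ and $x^-$ are independent and $x=(x^++x^-)/\sqrt2$, we have
$$
\|a*b\|\le\|a\|\,\|b\|\qquad\text{and}\qquad\langle F,a*b\rangle=\langle a,K_Fb\rangle .
$$

**(R1)** *If $g$ is reachable, then $\langle R,g\rangle\to0$.*

Indeed,
$$
|\langle R,g\rangle|\le\|\Pi_{\tau+j}S-\Pi_\tau S\|\,\|g\|+\operatorname{dist}(g,H_{\tau+j}).
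$$
The right side tends to zero in probability, and the left side is deterministic.

**(R2)** *If $a$ and $b$ are reachable, then so is $a*b$.*

Choose a level $t=\tau+j$ that works for both, and let $a'=\Pi_ta$ and $b'=\Pi_tb$. The average
$$
\frac1M\sum_{i=1}^Ma'\Big(\frac{x+\xi_{t+1,i}}{\sqrt2}\Big)\,b'\Big(\frac{x-\xi_{t+1,i}}{\sqrt2}\Big)
$$
lies in $H_{t+1}$ almost surely. Given the first $t$ levels, its mean is $a'*b'$, and its mean squared $L^2$ error is at most $\|a\|^2\|b\|^2/M$. Finally, $\|a*b-a'*b'\|\to0$ in probability.

**(R3)** *Let $b$ be any sequence bounded in $L^2$. If $g\in H_\tau$ with $|g|\le1$, or if $g=T$, then $K_gb$ is reachable.*

Suppose first that $g\in H_\tau$, $\|g\|\le1$ and $|g|\le M^{1/4}$. The average
$$
\frac1M\sum_{i=1}^Mg\Big(\frac{x+\xi_{\tau+1,i}}{\sqrt2}\Big)\,b(\xi_{\tau+1,i})
$$
lies in $H_{\tau+1}$ and approximates $K_gb$ with mean squared error at most $M^{-1/2}\|b\|^2$.

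For $g=T$, let $S'$ be $S$ clipped at $\pm M^{1/4}$. By Lemma 11, $S$ converges in law to $G$. Since $\|S\|=1$, the sequence $S^2$ is uniformly integrable, so $\|S-S'\|\to0$. The first case applies to $\Pi_\tau S'$, and $\|K_Tb-K_{\Pi_\tau S'}b\|\le\|S-S'\|\,\|b\|$.

**(R4)** *If $g$ is reachable, then $\langle R^{[k]},g\rangle\to0$ for every $k$.*

The operator $Ug=g*1=\sum_k2^{-k/2}g^{[k]}$ preserves reachability by (R2). The point $2^{-k/2}$ is isolated in $\{0\}\cup\{2^{-j/2}:j\ge0\}$. By the Weierstrass theorem, for every $\eta>0$ there is a polynomial $\pi$, independent of $d$, such that $\|\pi(U)g-g^{[k]}\|\le\eta\|g\|$ for all $g$. Applying (R1) to $\pi(U)g$ and letting $\eta\to0$ gives $\langle R^{[k]},g\rangle=\langle R,g^{[k]}\rangle\to0$.

### Step 3: The Score $T$ Is Diffuse

The compression of $K_T$ to centered functions is compact and self-adjoint. It therefore has a centered unit eigenfunction $a$ whose eigenvalue satisfies $|\lambda|=\iota(T)$. By (R3), the sequence
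$$
\lambda a=K_Ta-\mathbb E[K_Ta]
$$
is reachable. By (R2), so is $\lambda^2\,a*a$. Since $\langle T,a*a\rangle=\lambda$, property (R1) gives
$$
|\lambda|^3=\big|\lambda^2\langle S,a*a\rangle-\langle R,\lambda^2\,a*a\rangle\big|\le\iota(S)+o(1).
$$
Hence $\iota(T)\to0$.

By (R4), $\langle R^{[k]},T^{[k]}\rangle\to0$ for every $k$. Since $\langle R,T\rangle=0$, also $\langle R^{[>D]},T^{[>D]}\rangle\to0$ for every $D$. It follows that
$$
\|T^{[>D]}\|^2\le\|S^{[>D]}\|^2+o(1),
$$
so $T$ is stable. It is centered because $S$ is. This proves (a), and it shows that $R=S-T$ is diffuse as well.

### Step 4: Independence

Let $\phi\in H_\tau$ be any sequence with $|\phi|\le1$. Fix $k$ and put $b=K_\phi R^{[k]}$. By (R3), $K_\phi b$ is reachable, so (R4) gives
$$
\|K_\phi R^{[k]}\|^2=\langle R^{[k]},K_\phi b\rangle\to0 .
$$
Lemma 11 now applies to $R$ and $\phi$. Since the sequence $\phi$ was arbitrary, the convergence is uniform, which proves (b). ∎

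## Appendix D  Proofs of Theorem 5 and Corollary 6

By (A2), whenever $(S,h)$ converges in law for classifiers $h$, the risks of $h$ converge to the corresponding expectations in the limit. Here we use that $S$ is asymptotically normal and that the profiles are almost everywhere continuous.

### Step 1: Diffuse Models

Pass to a subsequence along which $\langle S,F\rangle\to\rho$. By Lemma 11, $(S,F)$ converges in law to $(G,\rho G+\bar\rho G')$. The two risks converge to $r_p(\rho)$ and $r_q(\rho)$. Since $u$ is continuous, (a) follows.

### Step 2: Classifiers Based on $Z$

Take any sequence of classifiers $f$, any $M\to\infty$, any sequence of good designs, and any sequence of classifiers $h$ that are functions of $Z$. Let $\mathcal R^*$ be the smallest in-distribution risk among such classifiers. We claim that, under (2),
$$
\Delta(h)\le C\big(\mathcal R_P(h)-\mathcal R^*\big)+o(1).
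$$

Pass to a subsequence along which $\|T\|\to\rho$ and $(T,R,h)$ converges in law. Apply Theorem 4(b) to the real and imaginary parts of characteristic functions. Together with Theorem 4(a), this shows that the limit satisfies the hypotheses of Lemma 12. Hence $\mathcal R_P(h)\to L_p$ and $\mathcal R_Q(h)\to L_q$.

The same argument applies to the classifier $\operatorname{sgn}T$. In any of its limits, the right side of (7) is zero. Therefore
$$
\mathcal R^*\le\mathcal R_P(\operatorname{sgn}T)\to r_p(\rho),
$$
and Lemma 12 gives the claim. Since all sequences were arbitrary, the $o(1)$ term is uniform over $f$, $h$ and good designs.

### Step 3: Fitting the Post-Processing

Fix a design. For each of the at most $2^N$ values $z$ of $Z$, let $c_z=\mathbb E_P[y\mathbf 1\{Z=z\}]$, and let $\tilde c_z$ be its empirical version. Then
$$
\mathcal R_P(f_M)-\mathcal R^*=\sum_z|c_z|\,\mathbf 1\{\operatorname{sgn}\tilde c_z\ne\operatorname{sgn}c_z\}\le\sum_z|\tilde c_z-c_z| .
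$$
Taking the expectation over the samples gives
$$
\mathbb E\,\mathcal R_P(f_M)-\mathcal R^*\le\sum_z\sqrt{P(Z=z)/n}\le\sqrt{2^N/n}=M^{-1/2}. \tag{8}
$$

Apply Step 2 with $h=f$ and with $h=f_M$, and average over designs and samples. Bad designs have probability at most $M^{-1/4}$, and $\mathcal R_P(h)\ge\mathcal R^*$ for every design. With (8), we obtain
$$
\Delta(f)\le C\operatorname{gain}_M(f)+o(1)\qquad\text{and}\qquad\mathbb E\,\Delta(f_M)=o(1)
$$
whenever $d\to\infty$ and $M\to\infty$.

If (b) failed for some $\epsilon$, we could choose, for every $M$, a counterexample in a dimension $d_M$, with $d_M$ increasing. This contradicts the last display. The counterexamples may come from different problems in a family, which gives the stated uniformity.

### Step 4: Unimprovable Classifiers

Under the hypothesis of (c), choose $M\to\infty$ slowly enough that $\operatorname{gain}_M(f)\le o(1)$. By (8), the nonnegative quantity $\mathcal R_P(f)-\mathcal R^*$ has vanishing mean. It therefore tends to zero along some sequence of good designs.

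Consider any subsequential limit as in Step 2, with $h=f$. It satisfies $L_p=r_p(\rho)$. Since $L_p<1/2$, we have $\rho>0$. By (7), the limit of $f$ equals the sign of the limit of $T$ almost surely. Hence $\liminf\|T\|>0$ and $\Pr(fT\le0)\to0$. Taking $F=T/\|T\|$ proves (c). ∎

*Proof of Corollary 6.* Let $o_j\in[0,1]$ be the infimum of the expected in-distribution risk over $\mathcal L_j$. This sequence is nonincreasing, so $\sum_j(o_j-o_{j+j_0})\le j_0$. Thus $o_j-o_{j+j_0}\le\epsilon$ for all but at most $j_0/\epsilon$ indices. For each such index, an $\epsilon$-optimal procedure has expected gain at most $2\epsilon$. Take expectations in Theorem 5(b). ∎

## Appendix E  Proof of Theorem 7

### Step 1: A Hilbert Space of Limits

Let $\mathcal H$ be the ultraproduct of the Gaussian $L^2$ spaces. It consists of bounded sequences modulo those whose norm tends to zero, and it is a Hilbert space under the limiting inner product. In this appendix, $\langle\cdot,\cdot\rangle$ denotes that inner product.

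The diffuse scores form a closed subspace $\mathcal D$, because the mean, the interaction and the Hermite tails are all bounded by the norm. This subspace contains the coordinate functions, so it is infinite-dimensional.

Countably many limits along the ultrafilter are attained along a common subsequence, so Lemmas 10 and 11 remain valid. Thus any $V=(V_1,\dots,V_s)\in\mathcal D^s$ has a limiting Gaussian law $\nu$. The map $\psi\mapsto\psi(V)$ extends from bounded Lipschitz functions to an isometry $L^2(\nu)\to\mathcal H$. It agrees with ordinary composition whenever $\psi$ is $\nu$-almost everywhere continuous and $\psi(V)^2$ is uniformly integrable. Its range is orthogonal to all sensitive sequences, because Lipschitz functions of $V$ are stable. The next lemma is a converse.

**Lemma 13.** *If $e\in\mathcal H$ is orthogonal to $\psi(F)$ for all unit $F\in\mathcal D$ and all $\psi\in L^2(\varphi)$, then $e$ is sensitive.*

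*Proof.* The functions $\cos(c\cdot v)$ and $\sin(c\cdot v)$ span a dense subspace of $L^2(\nu)$. Hence $e$ is orthogonal to $\psi(V)$ for every $V\in\mathcal D^s$ and every $\psi\in L^2(\nu)$.

Suppose that $e$ is not sensitive, and let $k$ be the smallest degree with $\lim\|e^{[k]}\|>0$. Taking $\psi=1$ shows that $k\ge1$. For $s\le k$, define
$$
\lambda_s=\max\ \widehat e_k\cdot(A_1\otimes\cdots\otimes A_s),
$$
where the maximum is over unit tensors $A_i$ whose orders $k_i\ge1$ sum to $k$. Set $\lambda_{k+1}=0$. We have $\lim\lambda_1>0$. Let $s$ be the largest index with $\lim\lambda_s>0$, and choose maximizers. Their orders are constant along the ultrafilter.

By optimality, $\lambda_sA_i$ is the contraction of $\widehat e_k$ with the other maximizers. So $A_i$ is symmetric, and
$$
|A_i|_\flat\le\lambda_{s+1}/\lambda_s\to0 .
$$
By Lemma 10, each $V_i=I_{k_i}(A_i)$ is diffuse. The product $V_1\cdots V_s$ has bounded moments of all orders, and its top-degree component is $I_k(A_1\otimes\cdots\otimes A_s)$. The lower-degree components of $e$ vanish, so
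$$
\langle e,V_1\cdots V_s\rangle=k!\lim\lambda_s>0 .
$$
This is a contradiction. ∎

### Step 2: Sufficiency

Assume (ii). For unit $F\in\mathcal D$, we have $\langle m_Q,\psi(F)\rangle=\langle q(S),\psi(F)\rangle$. By joint normality, this depends on $F$ only through $\langle S,F\rangle$. Since $r$ is injective, that correlation is determined by the in-distribution risk. This proves (i).

### Step 3: Construction of the Teacher

Assume (i). For unit $F\in\mathcal D$, let $L(F)=\lim\mathcal R_P(\operatorname{sgn}F)$. This function is continuous, because $m_P\in\mathcal H$ and
$$
\|\operatorname{sgn}F-\operatorname{sgn}F'\|^2=\tfrac4\pi\arccos\langle F,F'\rangle .
$$
The functions $\operatorname{sgn}(\cdot-c)$ span a dense subspace of $L^2(\varphi)$, so (i) gives
$$
L(F)=L(F')\ \Longrightarrow\ \langle m_Q,\psi(F)\rangle=\langle m_Q,\psi(F')\rangle\quad\text{for all }\psi\in L^2(\varphi). \tag{9}
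$$

The projection of $m_Q$ onto $\mathcal D$ is nonzero by hypothesis. Let $S$ be its normalization. Taking $\psi$ to be the identity in (9) shows that $L(F)$ determines $\langle S,F\rangle$. The slices
$$
\{\rho S+\bar\rho V:\ V\in\mathcal D,\ V\perp S,\ \|V\|=1\},\qquad\rho\in[-1,1],
$$
therefore have disjoint images under $L$.

Each slice is connected, so each image is an interval. At most countably many disjoint intervals have positive length. Thus, for fixed $V$ and $V'$, the continuous function
$$
\rho\mapsto L(\rho S+\bar\rho V)-L(\rho S+\bar\rho V')
$$
vanishes outside a countable set, and hence everywhere. So $L(F)=r(\langle S,F\rangle)$ for a continuous injective function $r$. Replacing $S$ by $-S$ if necessary makes $r$ decreasing.

### Step 4: The Shift Acts through the Teacher

Let $q(S)$ be the projection of $m_Q$ onto $\{\psi(S):\psi\in L^2(\varphi)\}$, and let $e=m_Q-q(S)$. Fix $\psi$ and $\rho$. By (9), Step 3 and joint normality, the number
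$$
c=\langle e,\psi(\rho S+\bar\rho V)\rangle
$$
is the same for all unit $V\in\mathcal D$ orthogonal to $S$.

Choose such $V_1,V_2,\dots$ that are orthonormal, and let $\bar\psi(s)=\mathbb E\psi(\rho s+\bar\rho G)$. In the limit, $S,V_1,V_2,\dots$ are independent. The elements $\psi(\rho S+\bar\rho V_i)-\bar\psi(S)$ are therefore orthogonal and bounded. Each has inner product $c$ with $e$, so Bessel's inequality forces $c=0$. By Lemma 13, $e$ is sensitive, which proves (ii).

If (i) also holds with $P$ in place of $Q$, then (9) holds for $m_P$, and this step applies to $m_P$ with the same $S$. ∎

## Appendix F  Proofs of Propositions 8 and 9

*Proof of Proposition 8.* The variance bound below is an elementary relative of the sampling theorem of Klartag and Regev (2011). By scale invariance, $f(x)=g(s,\omega)$ for some function $g$. Let $O$ be the random orthogonal map, so that
$$
1-2\mathcal R_Q(f)=\mathbb E_{Q_0}[y\,g(s,O\omega)].
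$$
Let $\bar g(s)$ be the average of $g(s,\cdot)$ over the unit sphere of $\beta^\perp$. The mean over $O$ is $\mathbb E_{Q_0}[y\bar g(s)]=\int\bar g\,q\varphi+o(1)$.

Under the standard Gaussian law, $S$, $\omega$ and $c=\sqrt d/|x_\perp|$ are independent, and $c\to1$ in probability. Since dilation is continuous in $L^1(\mathbb R)$,
$$
\mathbb E[q(S)f]=\mathbb E[q(S)\bar g(cS)]=\int\bar g\,q\varphi+o(1).
$$

For the variance, take two independent samples from $Q_0$ and let $t=\omega\cdot\omega'$. The pair $(O\omega,O\omega')$ is uniform among pairs with inner product $t$. By the Funk–Hecke formula and Laplace's integral (Müller, 1966), its conditional expectation operator acts on spherical harmonics of degree $k$ with eigenvalue $\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^k$. Here $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{d-2}$.

The base has modulus at most one, so for $k\ge1$ the eigenvalue has modulus at most $\sqrt{t^2+1/(d-2)}$. The same number therefore bounds the absolute covariance of $g(s,O\omega)$ and $g(s',O\omega')$. The variance over $O$ is at most $\mathbb E\sqrt{t^2+1/(d-2)}$, which tends to zero. ∎

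*Proof of Proposition 9.* Since $f$ is a function of $Z$, we have $\|f-T\|^2=\mathcal R_P(f)-\mathcal R_P(T)\to0$. As $w$ is bounded, it suffices to treat $T$. Pass to a subsequence along which $\mathcal R_P(T)=\|R\|^2\to r$.

By Theorem 4 and Lemma 11, $(S,R)$ converges in law to $\big(G,\ rG+\sqrt{r(1-r)}\,G'\big)$. The second moments converge, so $R^2$ is uniformly integrable. Hence
$$
\mathcal R_Q(T)=\frac{\mathbb E[w(S)R^2]}{\mathbb E\,w(S)}\to r^2v+r(1-r)=r+(v-1)r^2 .\qquad∎
$$
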